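\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbf S}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{The exact bias of the interpolating measure in the noisy complex exponentials problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A complex measure with $p$ atoms is observed through $n\ge 2p$ moments corrupted by complex Gaussian white noise of variance $\sigma^2$. It is estimated by the measure with $n/2$ atoms that interpolates the data. A theorem of Barone bounds the bias by $o(\sigma)$ for fixed $n$. We derive an exact formula for this bias. It is exponentially small if $n=2p$. If $n>2p$ it has a complete expansion in powers of $\sigma^2$, with an explicit nonzero first term. The formula also gives bounds for all $\sigma$ and $n$. For separated atoms on the unit circle, the peaks of the expected measure have width of exact order $\sigma n^{-3/2}$, so the approximation also holds at a fixed noise level as $n$ grows. We deduce a transform with bias of arbitrarily high order and a rate optimal estimation procedure.

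\medskip
{\it Key words and phrases:} Pad\'e approximants; Prony's method; random Hankel pencils; Rice formula; asymptotic expansions

\section*{Introduction}

Let
$$S=\sum_{j=1}^p c_j\delta_{\xi_j},\qquad s_k=\sum_{j=1}^p c_j\xi_j^k$$
be a measure with distinct nodes $\xi_j\in\C$ and nonzero complex weights, and its moments. The data are
$$a=s+\sigma g\in\C^n,\qquad n=2m\ge 2p,$$
where $s=(s_0,\dots,s_{n-1})$ and $g$ has density $\gamma(g)=\pi^{-n}e^{-\|g\|^2}$. Form the Hankel pencil
$$H_z(a)=(za_{k+l}-a_{k+l+1})_{k,l=0}^{m-1}.$$
Outside a proper algebraic set of data, $\det H_z(a)$ has $m$ simple roots $\zeta_k$, the Pad\'e poles. There are then unique nonzero weights $w_k$ with $a_l=\sum_k w_k\zeta_k^l$ for $0\le l<n$ (see \cite{hen}). Put
$$\bS_n=\sum_{k=1}^m w_k\delta_{\zeta_k},\qquad S_n=E[\bS_n],\qquad N_j(r)=\{z:|z-\xi_j|\le r\}.$$

Barone \cite{bar} introduced $S_n$ as an approximation of $S$, and the $\mathsf P$-transform as an estimator of $S_n$. His approximation theorem \cite[Theorem 5]{bar} assumes that the condensed density of the poles is unimodal on separate discs $N_j(r_j)$. It states that, for fixed $n$ and $\sigma\to0$,
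\begin{equation}\label{old}
S_n(N_j(r_j))=c_j+o(\sigma),\qquad S_n(A)=o(\sigma)
\end{equation}
for bounded sets $A$ outside the discs. We remove the unimodality assumption and improve (\ref{old}) in three ways.
\begin{itemize}
\item The bias is given by an exact formula, which bounds it by an explicit multiple of $\sigma^2$ for every $\sigma$ and $n$ (Theorem \ref{exact}).
\item Its true order as $\sigma\to0$ is found. It is $O(e^{-\delta/\sigma^2})$ if $n=2p$. If $n>2p$ it has an expansion $\sigma^2B_1+\sigma^4B_2+\cdots$, where $B_1$ is explicit and nonzero for every $S$ (Theorem \ref{main}).
\item For nodes on the unit circle the noise need not be small. The mass $c_j$ is concentrated at the scale $\sigma/(|c_j|n^{3/2})$ and at no smaller scale. For a fixed measure on the circle, the bias on discs of radius of order $1/n$ is $O(\sigma^2/n)$ (Theorem \ref{large}).
\end{itemize}

Barone's later papers \cite{bar2,bar3} develop approximations of the condensed density and algorithms based on it. We know of no earlier improvement of (\ref{old}). The spurious poles produced by small noise were described by Gilewicz and Pindor \cite{gp}, and Bessis and Perotti \cite{bp} studied high order approximants of noisy signals numerically. Katz, Diab and Batenkov \cite{kdb} analysed the case $n=2p$ under small deterministic errors.

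At a fixed noise level, Ding, Epperly, Lin and Zhang \cite{delz} proved that ESPRIT attains, up to logarithms, the optimal rates $n^{-3/2}$ for nodes on the circle and $n^{-1/2}$ for their weights; see \cite{fl} for MUSIC. These methods first project on an estimated signal subspace. For pencils of overestimated rank, Segman, Sadka and Talmon \cite{sst} give a deterministic condition for an eigenvalue to lie near some node, and leave the one-to-one matching open. Theorem \ref{est} gives such a matching for nodes on the circle, with the optimal rates in probability, for the full pencil.

Our proofs use several known devices. Averaging over one rank one perturbation at a time comes from localization theory \cite{am}, and was applied to random Toeplitz matrices in \cite{sv}. Integration over pairs formed by a matrix and a null vector follows the method of Shub and Smale \cite{bcss}. Identity (\ref{var}) is a form of the variational description of Pad\'e approximants \cite{bgm}. No result of \cite{bar} is used.

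Section 1 contains the estimates on the pencil. The bias is computed in Section 2, and fixed noise is treated in Section 3. Section 4 is about the $\mathsf P$-transform and parameter estimation. Section 5 gives two examples.

\section{Distribution of the poles and weights of the pencil}

Let $\Pi_k$ be the space of polynomials in $x$ of degree at most $k$. We identify them with their coefficient vectors and use the Euclidean norm. For $y\in\C^n$ and $P\in\Pi_{n-1}$ write $y[P]=\sum_k y_kP_k$. Then
$$s[P]=\sum_j c_jP(\xi_j),\quad a[P]=\sum_k w_kP(\zeta_k),\quad u^TH_z(a)v=a[(z-x)uv]$$
for $u,v\in\Pi_{m-1}$. Let $v_x=(1,x,\dots,x^{m-1})^T$ and $\alpha=(a_0,\dots,a_{m-1})^T$. Since $H_z(a)=\sum_k w_k(z-\zeta_k)v_{\zeta_k}v_{\zeta_k}^T$, the Cauchy transforms of $S$ and $\bS_n$ are
$$f(z)=\sum_j\frac{c_j}{z-\xi_j},\qquad R(z)=\sum_k\frac{w_k}{z-\zeta_k}=\alpha^TH_z(a)^{-1}\alpha .$$

Let $\Omega=\C\setminus\{\xi_1,\dots,\xi_p\}$. For $z\in\Omega$, the letters $q$ and $\ell_j$ denote arbitrary nonrandom polynomials such that
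\begin{equation}\label{adm}
q\in\Pi_m,\quad q(z)=1,\quad q(\xi_k)=0;\qquad \ell_j\in\Pi_{m-1},\quad \ell_j(\xi_k)=\delta_{jk}
\end{equation}
for $1\le k\le p$. With $\omega=\prod_j(x-\xi_j)$ and $\omega_j=\omega/(x-\xi_j)$, the \emph{standard choice} is $q=\omega/\omega(z)$ and $\ell_j=\omega_j/\omega'(\xi_j)$.

Let $\lambda$ be normalized arc length on the unit circle $\T$. Our bounds are expressed through
$$M_z(P)=n^{3/4}\int_\T\frac{|P(x)|}{|z-x|^{1/2}}\,d\lambda(x).$$
For $x\in\T$ let $e_x=n^{-1/2}(1,x,\dots,x^{n-1})$ and $g_x=n^{-1/2}\sum_k g_kx^{-k}$. The variable $g_x$ is a standard complex Gaussian, independent of $g-g_xe_x$, and
\begin{equation}\label{four}
g[P]=\sqrt n\int_\T g_xP(x)\,d\lambda(x),\qquad P\in\Pi_{n-1}.
\end{equation}
The matrix $H_z(e_x)=n^{-1/2}(z-x)v_xv_x^T$ has rank at most one. Hence $\det H_z$ is affine on every complex line parallel to $e_x$.

\begin{lemma}\label{inv}
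Let $P,P_1\in\Pi_m$, $\beta_P=(g[x^kP])_{k<m}$ and $h=\sigma H_z(a)^{-1}\beta_P\in\Pi_{m-1}$. With an absolute constant $C$, and for $x\in\T$,
$$E[(1+|g_x|)|h(x)|]\le\frac{Cn^{1/4}M_z(P)}{|z-x|^{1/2}},\qquad E|g[P_1h]|\le CM_z(P)M_z(P_1).$$
\end{lemma}

\begin{proof}
Let $F(g)=\det H_z(s+\sigma g)$, a nonzero polynomial, and let $\Gamma(x,y)=v_x^TH_z(a)^{-1}v_y$. Subscripts on $F$ denote complex derivatives along $e_x$ and $e_y$. We have $F_x/F=\sigma n^{-1/2}(z-x)\Gamma(x,x)$. Differentiating along $e_y$ gives
\begin{equation}\label{second}
-\frac{\sigma^2}{n}(z-x)(z-y)\Gamma(x,y)^2=\frac{F_x}{F}\left(\frac{F_{xy}}{F_x}-\frac{F_y}{F}\right),
\end{equation}
where the right side is read as zero if $F_x\equiv0$.

Both $F$ and $F_x$ are affine along $e_y$. Conditionally on $g-g_ye_y$, each of $F_y/F$ and $F_{xy}/F_x$ is therefore zero or of the form $1/(g_y-\tau)$ with $\tau$ constant. The same holds for $F_x/F$ with $x$ in place of $y$. Also
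$$\sup_{\tau\in\C}E\frac{(1+|g_y|)^2}{|g_y-\tau|}<\infty .$$
Taking square roots in (\ref{second}) and using the Cauchy--Schwarz inequality, we get
$$E[(1+|g_x|)(1+|g_y|)|\Gamma(x,y)|]\le\frac{C\sqrt n}{\sigma|z-x|^{1/2}|z-y|^{1/2}} .$$
By (\ref{four}), $h(x)=\sigma\sqrt n\int g_yP(y)\Gamma(x,y)\,d\lambda(y)$, which gives the first bound. Applying (\ref{four}) to $P_1h$ gives the second.
\end{proof}

\begin{teo}\label{mean}
For all $\sigma>0$, $z\in\Omega$ and $q$ as in (\ref{adm}),
$$E|R(z)-f(z)|\le\sigma\left\|\frac{1-q^2}{z-x}\right\|+C\sigma M_z(q)^2 .$$
\end{teo}

\begin{proof}
Put $y=(1-q)/(z-x)\in\Pi_{m-1}$. Since $s[qv]=0$ for $v\in\Pi_{m-1}$, we have $\alpha=H_z(a)y+\sigma\beta_q$. With $h=\sigma H_z(a)^{-1}\beta_q$ this yields
\begin{equation}\label{var}
R(z)=a[(1-q)y+2qy]+\sigma g[qh]=f(z)+\sigma g\left[\frac{1-q^2}{z-x}\right]+\sigma g[qh].
\end{equation}
Now apply Lemma \ref{inv}.
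\end{proof}

In particular $E|R|$ is locally bounded on $\Omega$. Let $N$ be a disc with no node on its boundary. Then $R$ is almost surely integrable on $\partial N$, so it has no pole there, and
\begin{equation}\label{cont}
\bS_n(N)-S(N)=\frac1{2\pi i}\oint_{\partial N}(R-f)\,dz .
\end{equation}
Expectations may be taken under this integral.

We now look at the data for which $z$ is a pole. For $z\in\C$ and complex $t\ne0$, let $X_{z,t}$ be the set of $g$ for which $H_z(s+tg)$ has corank one. For such $g$ put $a=s+tg$, let $u\in\Pi_{m-1}$ be a unit null vector, and set
$$\Lambda=(z-x)u^2 .$$
The adjugate of $H_z(a)$ is $\kappa uu^T$ with $\kappa\neq0$. The derivative of $\det H_z$ at $a$ in a direction $y$ is thus $\kappa y[\Lambda]$. So $X_{z,t}$ is a smooth complex hypersurface with normal $\overline\Lambda$. We give it the measure
$$d\mu_{z,t}=\|\Lambda\|^{-2}\gamma(g)\,d\mathcal H^{2n-2}(g).$$
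By compactness, $\|\Lambda\|$ is bounded below for fixed $n$ and bounded $z$. The equation $H_z(a)u=0$ implies
\begin{equation}\label{rep}
a[uP]=P(z)\,a[u],\qquad P\in\Pi_m .
\end{equation}

\begin{lemma}\label{surf}
Let $\|\cdot\|_4$ be the norm of $L^4(\mu_{z,t})$. For $x\in\T$ and $P\in\Pi_m$,
$$\|u(x)\|_4\le\frac{(n/\pi)^{1/4}}{|z-x|^{1/2}},\qquad \|g[uP]\|_4\le\pi^{-1/4}M_z(P),$$
and $\int e^{\|g\|^2/2}\|\Lambda\|^2d\mu_{z,t}\le n2^n$.
\end{lemma}

\begin{proof}
The orthogonal projection of $X_{z,t}$ on $e_x^\perp$ has real Jacobian $|\Lambda(x)|^2/(n\|\Lambda\|^2)$. It is injective where $\Lambda(x)\neq0$, because the determinant is then affine and nonconstant on $g+\C e_x$. For continuous $\chi\ge0$ it follows that
$$\int\chi(g)|\Lambda(x)|^2d\mu_{z,t}\le n\int_{e_x^\perp}\sup_{\eta\in\C}(\chi\gamma)(y+\eta e_x)\,dy .$$
For $\chi=1$ and for $\chi=|g_x|^4$ the right side is at most $n/\pi$, since $|\eta|^4e^{-|\eta|^2}\le1$. As $|\Lambda(x)|^2=|z-x|^2|u(x)|^4$, the first bound holds both for $u(x)$ and for $g_xu(x)$. The second follows from (\ref{four}) and Minkowski's integral inequality. For the third, take $\chi=e^{\|g\|^2/2}$ and integrate over $x\in\T$.
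\end{proof}

We need the Rice formula in the following form. Let $F(\tau,g)$ be a polynomial on $\C\times\C^n$, and let $Z=\{F=0,\ \nabla_gF\neq0\}$, with slices $Z_\tau$. For Borel $\Phi\ge0$,
\begin{equation}\label{rice}
E\sum_{\tau:(\tau,g)\in Z}\Phi(\tau,g)=\int_\C\int_{Z_\tau}\Phi\,\frac{|\partial_\tau F|^2}{\|\nabla_gF\|^2}\,\gamma\,d\mathcal H^{2n-2}\,d^2\tau .
\end{equation}
This combines the area formula for the projection $Z\to\C^n$ with the coarea formula for $Z\to\C$. Their Jacobians are $|\partial_\tau F|^2/\|\nabla F\|^2$ and $\|\nabla_gF\|^2/\|\nabla F\|^2$. The formula extends to complex $\Phi$ when it is finite for $|\Phi|$.

\begin{lemma}\label{energy}
For every Borel set $A$,
$$E\sum_{\zeta_k\in A}|w_k|^2\le\int_AI(z)\,d^2z,\qquad I(z)=\sigma^{-2}\int|a[u]|^4d\mu_{z,\sigma}.$$
The function $I$ is locally bounded on $\C$, and $I(z)\le\sigma^2M_z(q)^4$ for $z\in\Omega$.
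\end{lemma}

\begin{proof}
At $z=\zeta_k$ the null vector $u$ vanishes at the other poles, so $w_k=a[u]^2/a[u^2]$. Apply (\ref{rice}) to $F(z,g)=\det H_z(s+\sigma g)$, for which $\partial_zF=\kappa a[u^2]$ and $\nabla_gF=\kappa\sigma\Lambda$. Local boundedness follows from the last bound of Lemma \ref{surf}. For $z\in\Omega$, (\ref{rep}) gives $a[u]=\sigma g[uq]$, and Lemma \ref{surf} applies again.
\end{proof}

Thus $\bS_n$ has finite expected total variation on bounded sets, and $S_n$ is a well defined measure on each of them.

\section{Approximation properties of $E[\bS_n]$}

For $[u]\in\PP^{m-1}$ let $E_{z,u}=\{a:H_z(a)u=0\}$. Multiplication by $(z-x)u$ is injective on $\Pi_{m-1}$, so $a\mapsto H_z(a)u$ maps onto $\C^m$. The spaces $E_{z,u}$ therefore form a vector bundle $Y_z$ of rank $m$ over $\PP^{m-1}$. It has complex dimension $n-1$ and depends smoothly on $z$.

The projection $Y_z\to\C^n$ is one-to-one over the data of corank one. Over the data of higher corank its fibres have positive dimension. Those data thus form an algebraic set of dimension at most $n-2$.

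\begin{teo}\label{exact}
Let $b(z,\sigma)=E[R(z)]-f(z)$. For all $\sigma>0$, $z\in\Omega$ and $q,\ell_j$ as in (\ref{adm}),
$$b(z,\sigma)=-\pi\int_0^{\sigma^2}J(z,\sqrt\tau)\,d\tau,$$
where
$$J(z,t)=\sum_{j=1}^p\frac{1}{\overline{c_j(z-\xi_j)}}\int g[uq]^2\;\overline{g[(z-x)u\ell_j]}^{\,2}\,d\mu_{z,t}.$$
Moreover
\begin{equation}\label{bound}
|b(z,\sigma)|\le\sigma^2M_z(q)^2\sum_{j=1}^p\frac{M_z((z-x)\ell_j)^2}{|c_j|\,|z-\xi_j|}.
\end{equation}
\end{teo}

\begin{proof}
Let $R_t$ be the value of $\alpha^TH_z(a)^{-1}\alpha$ at $a=s+tg$, and let $F(t,g)=\det H_z(s+tg)$. For almost every $g$, $R_t$ is a rational function of $t\in\C$. By Theorem \ref{mean} and Fatou's lemma, $\liminf_k|R_{1/k}-f(z)|=0$ almost surely. So $R_t$ is regular at $t=0$, with value $f(z)$.

Almost surely, every nonzero root of $F(\cdot,g)$ has corank one. Indeed, the vectors $(a-s)/t$ with $a$ of higher corank form a set of dimension at most $n-1$. These roots are also almost surely simple, by Sard's theorem for the projection $Z\to\C^n$. At such a root
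$$\partial_tF=\kappa g[\Lambda],\qquad \nabla_gF=\kappa t\Lambda,\qquad \operatorname{Res}R_t=\frac{a[u]^2}{g[\Lambda]} .$$
The law of $g$ is invariant under multiplication by $e^{i\theta}$. We may therefore average $R_t$ over $|t|=\sigma$ before taking the expectation. The residue theorem and (\ref{rice}) give
\begin{equation}\label{res}
b(z,\sigma)=E\sum_{\substack{0<|t|<\sigma\\F(t,g)=0}}\frac{a[u]^2}{t\,g[\Lambda]}
=\int_{|t|<\sigma}\int\frac{a[u]^2\,\overline{g[\Lambda]}}{t|t|^2}\,d\mu_{z,t}\,d^2t,
\end{equation}
provided the last integral converges absolutely.

On $X_{z,t}$ we have $a[u]=tg[uq]$ by (\ref{rep}). The equation $a[(z-x)u\ell_j]=0$ reads
\begin{equation}\label{first}
c_j(z-\xi_j)u(\xi_j)+t\,g[(z-x)u\ell_j]=0 .
\end{equation}
Since $a[\Lambda]=0$, we obtain
$$g[\Lambda]=-\frac1t\sum_jc_j(z-\xi_j)u(\xi_j)^2=-t\sum_j\frac{g[(z-x)u\ell_j]^2}{c_j(z-\xi_j)} .$$
All powers of $t$ in (\ref{res}) now cancel, and the inner integral equals $-J(z,t)$. By Lemma \ref{surf} and the Cauchy--Schwarz inequality, the inner integral of the absolute value is at most the right side of (\ref{bound}) divided by $\pi\sigma^2$. This proves absolute convergence and (\ref{bound}). Finally, $X_{z,e^{i\theta}t}=e^{-i\theta}X_{z,t}$, so $J(z,t)$ depends on $t$ only through $|t|$.
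\end{proof}

\begin{cor}
Suppose the nodes lie in the closed unit disc, at mutual distances at least $\Delta$, where $0<\Delta\le1$. For all $\sigma>0$, $n\ge2p$ and $0<r\le\Delta/2$,
$$|S_n(N_j(r))-c_j|\le\frac{C_p\,n^3\sigma^2}{r^2\Delta^{4p-4}\min_k|c_k|},$$
where $C_p$ depends only on $p$.
\end{cor}

\begin{proof}
On $\partial N_j(r)$ we have $|z-\xi_k|\ge r$ for all $k$. The standard choice gives $M_z(q)\le C_pn^{3/4}r^{-1}\Delta^{1-p}$ and $M_z((z-x)\ell_k)\le C_pn^{3/4}\Delta^{1-p}$. Use (\ref{cont}) and (\ref{bound}).
\end{proof}

We now define the leading coefficient of the bias when $d=m-p\ge1$. For $z\in\C$ let $Y^0_z$ be the set of pairs $(g,[v])$, with $v\in\Pi_{d-1}\setminus\{0\}$, such that
$$g[(z-x)\omega^2vx^k]=0,\qquad 0\le k<d .$$
This is a vector bundle of rank $n-d$ over $\PP^{d-1}$. It depends smoothly on $z$, also at the nodes. Its image in $\C^n$ is the hypersurface
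\begin{equation}\label{froi}
\det\big(g[(z-x)\omega^2x^{k+l}]\big)_{k,l<d}=0 .
\end{equation}
As a function of $z$, this determinant plays the role of the Froissart polynomial of \cite{gp}. The form
$$\Theta=\frac1{(n-1)!}\Big(\frac i2\sum_k dg_k\wedge d\bar g_k\Big)^{n-1}$$
induces $\mathcal H^{2n-2}$ on every complex hypersurface of $\C^n$. Set
$$\psi_j(z)=\pi\int_{Y_z^0}\frac{g[\omega^2v]^2\;\overline{g[(z-x)\omega\omega_jv]}^{\,2}}{\|(z-x)\omega^2v^2\|^2}\,\gamma(g)\,\Theta .$$
Each fibre contributes a Gaussian integral of a polynomial, so $\psi_j$ is smooth on $\C$. It does not depend on the weights.

\begin{teo}\label{main}
Fix $S$ and $n$. Let $A$ be a bounded Borel set with no node on its boundary, and let $\sigma\to0$.
\begin{itemize}
\item[(i)] If $n=2p$, then $S_n(A)=S(A)+O(e^{-\delta/\sigma^2})$ for some $\delta>0$.
\item[(ii)] If $n>2p$, there are numbers $B_k(A)$ such that, for every $L\ge0$,
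$$S_n(A)=S(A)+\sum_{k=1}^L\sigma^{2k}B_k(A)+O(\sigma^{2L+2}).$$
Put
$$b_1(z)=-\frac1{\omega(z)^2}\sum_{j=1}^p\frac{\psi_j(z)}{\overline{c_j(z-\xi_j)\omega'(\xi_j)^2}} .$$
Then $B_1(A)=\frac1{2\pi i}\oint_{\partial A}b_1\,dz$ if $A$ is a disc, and $B_1(A)=\frac1\pi\int_A\bar\partial b_1\,d^2z$ if $\overline A\subset\Omega$.
\item[(iii)] If $n>2p$, then $\psi_j(\xi_j)>0$ for every $j$, and as $r\to0$
$$B_1(N_j(r))=-\frac{\psi_j(\xi_j)}{\bar c_j\,|\omega'(\xi_j)|^4\,r^2}+O(r^{-1}).$$
For each sufficiently small $r$ the bias thus has exact order $\sigma^2$, both on $N_j(r)$ and on $N_j(2r)\setminus N_j(r)$.
\end{itemize}
The estimates in (i) and (ii) are uniform over sets $A$ in a fixed disc whose boundaries stay a fixed distance away from the nodes.
\end{teo}

\begin{proof}
We use the standard choice of $q$ and $\ell_j$.

\emph{Step 1: expansion of $b$.} In the integral $J(z,\sigma)$ substitute $g=(a-s)/\sigma$ and lift to $Y_z$. The data of corank at least two are $\mathcal H^{2n-2}$-null and contribute nothing. Locally write $a=W(z,u)y$ with $y\in\C^m$, where $W$ is a smooth orthonormal frame of $E_{z,u}$. Then
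$$\|a-s\|^2=\|y-W^*s\|^2+D(z,u),\qquad D(z,u)=\operatorname{dist}(s,E_{z,u})^2 .$$
Apart from the Gaussian and a factor $\sigma^{-2n-2}$, the integrand and the lifted volume form are polynomial in $y,\bar y$, smooth in $(z,[u])$ and independent of $\sigma$. Integrating in $y$, and using a partition of unity, we get a finite sum
\begin{equation}\label{lap}
J(z,\sigma)=\sum_{k\in\mathbb Z}\sigma^{2k}\int_{\PP^{m-1}}e^{-D(z,u)/\sigma^2}G_k(z,u)\,du
\end{equation}
with smooth functions $G_k$.

The map $a\mapsto H_z(a)u$ is onto, and $H_z(s)u=\sum_jc_j(z-\xi_j)u(\xi_j)v_{\xi_j}$. For $\|u\|=1$ and $z$ in a compact subset of $\Omega$, the smooth function $D$ therefore lies between two positive multiples of $\sum_j|u(\xi_j)|^2$.

If $m=p$, this sum is bounded below. Then $J$, $b$ and their derivatives in $z,\bar z$ are $O(e^{-\delta/\sigma^2})$ on compact subsets of $\Omega$.

If $m>p$, then $D$ vanishes exactly on the submanifold $\{[u]:\omega\mid u\}$, and its normal Hessian there is positive definite. By the Morse lemma with parameters, near each point of this submanifold there are coordinates $(\eta',\eta)$, with $\eta\in\mathbb R^{2p}$, which depend smoothly on $z$ and in which $D=|\eta|^2$. The region away from the submanifold contributes an exponentially small term to (\ref{lap}). In each chart we apply Taylor's formula in $\eta$ to the amplitude; the odd terms integrate to zero.

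Thus $J$ has an asymptotic expansion in integer powers of $\sigma^2$. It holds locally uniformly on $\Omega$, together with all derivatives in $z,\bar z$. Negative powers do not occur, since the proof of Theorem \ref{exact} bounds $J$ independently of $\sigma$. By that theorem,
\begin{equation}\label{exp}
b(z,\sigma)\sim\sum_{k\ge1}\sigma^{2k}b_k(z)\quad\text{in }C^\infty(\Omega),\qquad b_1(z)=-\pi\lim_{t\to0}J(z,t).
\end{equation}

\emph{Step 2: the first coefficient.} Fix $z\in\Omega$. The polynomials $\ell_1,\dots,\ell_p$ and $\omega x^k$, $0\le k<d$, form a basis of $\Pi_{m-1}$. For $t\ne0$, the equation $H_z(s+tg)u=0$ is therefore equivalent to the $p$ equations (\ref{first}) together with
\begin{equation}\label{rest}
g[(z-x)u\omega x^k]=0,\qquad 0\le k<d .
\end{equation}
At $t=0$ this system says that $u=\omega v$ with $(g,[v])\in Y^0_z$. Its differential in $(g,[u])$ is onto at these points. Indeed, equations (\ref{first}) then involve only $u$ and are independent, while (\ref{rest}) has rank $d$ in $g$.

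By the implicit function theorem, the solution manifolds converge smoothly to $Y_z^0$ on compact subsets of $\C^n\times\PP^{m-1}$ as $t\to0$. Now $J(z,t)$ is the integral over the solution manifold of a smooth form that does not depend on $t$. The last bound of Lemma \ref{surf} makes the contribution of large $\|g\|$ small, uniformly in $t$. So the limit of $J(z,t)$ is the integral of the same form over $Y_z^0$. Substituting $u=\omega v$ gives the stated $b_1$.

\emph{Step 3: passage to sets.} Choose small disjoint discs about the nodes which do not meet $\partial A$. Then $A$ is the disjoint union of some of these discs and a set with compact closure in $\Omega$. On the discs use (\ref{cont}). On $\Omega$, the identity $\bar\partial R=\pi\bS_n$ and Fubini's theorem show that $S_n$ has the smooth density $\pi^{-1}\bar\partial b$. Statements (i) and (ii), and their uniformity, follow from Steps 1 and 2.

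\emph{Step 4: positivity.} At $z=\xi_j$ we have $(z-x)\omega_j=-\omega$, so the numerator in $\psi_j$ is $|g[\omega^2v]|^4$. The polynomial $\omega^2v$ is not in $(z-x)\omega^2v\,\Pi_{d-1}$. Hence $g[\omega^2v]$ does not vanish identically on any fibre. The form $\Theta$ is nonnegative on the connected manifold $Y_z^0$. It is positive on a dense open subset, because the image (\ref{froi}) has dimension $n-1$. Thus $\psi_j(\xi_j)>0$. On $|z-\xi_j|=r$,
$$b_1(z)=-\frac{\psi_j(\xi_j)}{\bar c_j|\omega'(\xi_j)|^4r^2(z-\xi_j)}+O(r^{-2}),$$
and integration gives (iii).
\end{proof}

\section{Identifiability at a fixed noise level}

When $n$ is large, the freedom in (\ref{adm}) lets us take $q$ and $\ell_j$ concentrated near one point of $\T$.

\begin{defi}
Let $K\ge1$. A node $\xi_j\in\T$ is $K$-isolated if $\ell_j$ in (\ref{adm}) can be chosen with $|\ell_j(x)|\le K(1+n|x-\xi_j|)^{-2}$ on $\T$.
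\end{defi}

To construct such polynomials let
$$\phi(x)=\Big(\frac{1+x+\dots+x^{l-1}}l\Big)^2,\qquad l=\lceil n/8\rceil .$$
Its degree is less than $n/4$, and $|\phi(x)|\le\min\{1,256(n|x-1|)^{-2}\}$ on $\T$.

\begin{lemma}\label{iso}
(a) For fixed $S$ and $n\ge4p$, every node on $\T$ is $K$-isolated with $K$ independent of $n$.

(b) There are absolute constants $A_0$ and $K$ such that, if all nodes lie on $\T$ at mutual distances at least $A_0/n$, then all are $K$-isolated.
\end{lemma}

\begin{proof}
For (a) take $\ell_j=\phi(x/\xi_j)\omega_j(x)/\omega_j(\xi_j)$.

For (b) let $A_0\ge1$ and $V(x)=(A_0+n|x-\xi_j|)^2$. From $V(x)\le2V(\xi_k)+2n^2|x-\xi_k|^2$ we get, on $\T$,
$$\frac{V(x)}{V(\xi_k)}|\phi(x/\xi_k)|\le2|\phi(x/\xi_k)|+\frac{512}{V(\xi_k)} .$$
By the separation, the sum of the right side over $k$ is $O(1)$. If $x=\xi_{k'}$, the sum over $k\ne k'$ is $O(A_0^{-2})$. For large $A_0$, the matrix $(\phi(\xi_{k'}/\xi_k))$ is thus within $1/2$ of the identity as an operator for the norm $\max_kV(\xi_k)|y_k|$. So there is a solution $\ell_j=\sum_ky_k\phi(x/\xi_k)$ of (\ref{adm}) with $V(\xi_k)|y_k|\le2A_0^2$. It satisfies $V|\ell_j|=O(A_0^2)$ on $\T$.
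\end{proof}

\begin{teo}\label{large}
Let $\xi_j$ be $K$-isolated, $\sigma>0$ and $0<r\le1/(2Kn)$. Let $\nu(r)$ be the number of poles in $N_j(r)$, and put
$$\rho=\frac{\sigma}{|c_j|\,n^{3/2}} .$$
The following hold with $C$ depending only on $K$.
\begin{itemize}
\item[(i)] $E|\bS_n(N_j(r))-c_j|\le C|c_j|\rho/r$.
\item[(ii)] If all nodes are $K$-isolated, then
$$|S_n(N_j(r))-c_j|\le C|c_j|\frac{\rho^2}{r^2}\Big(1+nr\sum_{k\ne j}\frac{|c_j|}{|c_k|}\Big).$$
\item[(iii)] $E|\nu(r)-1|\le C(nr+\rho/r)$.
\item[(iv)] If $r\le\rho\le1/(2Kn)$, then $|S_n(N_j(r))|\le C|c_j|r/\rho$.
\end{itemize}
\end{teo}

\begin{proof}
Write $\xi,c,\ell$ for $\xi_j,c_j,\ell_j$. For $P\in\Pi_k$, Bernstein's inequalities give
$$|P|\le e^{k/n}\max_\T|P|,\qquad |P'|\le ke^{k/n}\max_\T|P|\qquad\text{on }|x|\le1+1/n .$$
Also $\max_\T|P|\le(k+1)\int|P|\,d\lambda$. In particular $|\ell'|\le Kn$ on $|x|\le1+1/n$. So $|\ell|\ge1/2$ on $N_j(r)$, and the other nodes are at distance at least $1/(Kn)$ from $\xi$.

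For $y\in\T$ and $|z-y|\le1/n$, splitting the integral at $|x-y|=2/n$ shows that
\begin{equation}\label{loc}
M_z(P)\le Cn^{1/4}\max_{x\in\T}\,(1+n|x-y|)|P(x)| .
\end{equation}
For $z\in\partial N_j(r)$ choose
$$q(x)=\frac{(x-\xi)\ell(x)}{(z-\xi)\ell(z)} .$$
Then $|q(x)|\le C(nr)^{-1}(1+n|x-\xi|)^{-1}$ on $\T$, and (\ref{loc}) gives
\begin{equation}\label{three}
M_z(\ell)\le Cn^{1/4},\quad M_z((z-x)\ell)\le Cn^{-3/4},\quad M_z(q)\le Cn^{-3/4}r^{-1}.
\end{equation}

(i) Bernstein's inequalities for $q^2$ bound $|(1-q^2)/(z-x)|$ on $\T$ by $C(nr)^{-2}\min\{n,|z-x|^{-1}\}$. The norm of this polynomial is thus at most $Cn^{-3/2}r^{-2}$. By Theorem \ref{mean}, $E|R(z)-f(z)|\le C\sigma n^{-3/2}r^{-2}$. Now use (\ref{cont}).

(ii) For $k\neq j$ we have $|z-\xi_k|\ge1/(2Kn)$. Therefore
$$M_z((z-x)\ell_k)\le Kn^{3/4}\int\frac{|z-\xi_k|^{1/2}+|x-\xi_k|^{1/2}}{(1+n|x-\xi_k|)^2}\,d\lambda\le Cn^{-1/4}|z-\xi_k|^{1/2}.$$
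Insert this and (\ref{three}) in (\ref{bound}), and use (\ref{cont}).

(iii) Let $h=\sigma H_z(a)^{-1}\beta_q$. Then $a[(q-(z-x)h)v]=0$ for all $v\in\Pi_{m-1}$. So $q-(z-x)h\in\Pi_m$ vanishes at every pole. It equals $1$ at $z$, hence it is $Q(x)/Q(z)$ with $Q=\prod_k(x-\zeta_k)$. Differentiation at $x=z$ gives
$$\frac{Q'(z)}{Q(z)}=\frac1{z-\xi}+\frac{\ell'(z)}{\ell(z)}+h(z).$$
By the argument principle, it suffices to prove $E|h(z)|\le C(n+\rho/r^2)$.

The choice $v=\ell$ above gives
$$c(z-\xi)h(\xi)=\sigma g[q\ell]-\sigma g[(z-x)\ell h].$$
Since $\|q\ell\|\le Cn^{-3/2}r^{-1}$, Lemma \ref{inv} and (\ref{three}) yield $E|h(\xi)|\le C\rho/r^2$. By Bernstein's inequality for $h\ell$, and Lemma \ref{inv} again,
$$E|h(z)\ell(z)-h(\xi)|\le Crn^2E\int|h\ell|\,d\lambda\le Crn^{3/2}M_z(q)M_z(\ell)\le Cn .$$
As $|\ell(z)|\ge1/2$, the required bound follows.

(iv) Let now $z$ be any point of $N_j(r)$; the bound on $M_z(\ell)$ still holds. On $X_{z,\sigma}$, (\ref{rep}) gives $\ell(z)a[u]=cu(\xi)+\sigma g[u\ell]$. Moreover $|u(\xi)|\le n\int|u\ell|\,d\lambda$. By Lemma \ref{surf}, and since $n\rho\le1$,
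$$\|a[u]\|_4\le C(|c|\sqrt n+\sigma)M_z(\ell)\le C|c|n^{3/4}.$$
Lemma \ref{energy} then gives $E\sum_{\zeta_k\in N_j(r)}|w_k|^2\le C|c|^2r^2/\rho^2$. By (iii), $E\nu(r)\le E\nu(\rho)\le C$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent{\it Remark.} By (iv), the bias is at least $|c_j|/2$ when $r$ is a small constant multiple of $\rho$. The power $n^{3/2}$ in (i) and (ii) therefore cannot be increased. In the setting of Lemma \ref{iso}(b) the constants are absolute, even if $p$ grows with $n$. The masking of the signal by too many data, discussed in \cite[Section 2]{bar}, thus does not occur for these nodes.

No such result is possible for a fixed node with $|\xi_j|<1$. Its contribution to $(s_k)$ is square summable, so its weight cannot be estimated consistently at fixed $\sigma$.

\section{The $\mathsf P$-transform and an estimation procedure}

Before it is sampled on a lattice, the $\mathsf P$-transform of \cite{bar} is an average of interpolating measures. These are computed from pseudosamples $a+\sigma'g'$, where the $g'$ are independent copies of $g$. Let $\mathsf P_k$ be this average for $\sigma'^2=(k-1)\sigma^2$, with any positive number of pseudosamples. Theorem \ref{main} justifies applying to it the simulation--extrapolation idea of Cook and Stefanski \cite{cs}.

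\begin{cor}
For $L\ge1$ let $\mathsf P^{[L]}=\sum_{k=1}^L(-1)^{k-1}\binom Lk\mathsf P_k$. Under the assumptions of Theorem \ref{main},
$$E[\mathsf P^{[L]}(A)]=S(A)+O(\sigma^{2L}).$$
If $A$ is a disc, then also $E|\mathsf P^{[L]}(A)-S(A)|=O(\sigma)$.
\end{cor}

\begin{proof}
The mean of $\mathsf P_k$ is $S_n$ at noise variance $k\sigma^2$. The sum $\sum_{k=1}^L(-1)^{k-1}\binom Lkk^l$ equals $1$ for $l=0$ and vanishes for $0<l<L$. So the first claim follows from Theorem \ref{main}. The second follows from Theorem \ref{mean} and (\ref{cont}).
\end{proof}

Nodes on $\T$ can be estimated from a single pencil, without knowledge of $p$ or $\sigma$:
\begin{itemize}
\item compute all the pairs $(\zeta_k,w_k)$;
\item keep those with $\big||\zeta_k|-1\big|\le n^{-5/4}$ and $|w_k|\ge n^{-1/16}$.
\end{itemize}

\begin{teo}\label{est}
Fix $\sigma>0$ and $S$, with nodes anywhere in $\C$, and let $n\to\infty$. With probability $1-O(n^{-1/8})$, the procedure keeps exactly one pair $(\hat\xi_j,\hat c_j)$ with $\hat\xi_j\in N_j(n^{-5/4})$ for each node $\xi_j\in\T$, and no other pair. Moreover $n^{3/2}(\hat\xi_j-\xi_j)$ and $n^{1/2}(\hat c_j-c_j)$ are bounded in probability.
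\end{teo}

\begin{proof}
Constants may now depend on $S$ and $\sigma$. Put $r_n=n^{-5/4}$ and let $\xi_j\in\T$. Apply Lemma \ref{iso}(a) and Theorem \ref{large}(i),(iii). With probability $1-O(n^{-1/4})$, the disc $N_j(r_n)$ contains exactly one pole, and its weight is within $|c_j|/2$ of $c_j$. For large $n$ this pair is kept.

Let $A_n$ be the annulus $||z|-1|\le r_n$ with these discs removed. For $z\in A_n$ let $y=z/|z|$, let $\delta(z)$ be the distance from $z$ to the nodes, and take
$$q(x)=\frac{\omega(x)\phi(x/y)}{\omega(z)\phi(|z|)} .$$
We have $\phi(|z|)\ge1/2$ and $|\omega(x)/\omega(z)|\le1+C|x-z|/\delta(z)$ on $\T$. By (\ref{loc}), $M_z(q)\le Cn^{1/4}(1+1/(n\delta(z)))$. Lemma \ref{energy} gives
$$E\sum_{\zeta_k\in A_n}|w_k|^2\le C\int_{A_n}\big(n+n^{-3}\delta(z)^{-4}\big)\,d^2z\le C(nr_n+n^{-3}r_n^{-2})\le Cn^{-1/4}.$$
By Markov's inequality, a pole in $A_n$ is kept with probability $O(n^{-1/8})$.

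Fix $T>0$. If $N_j(Tn^{-3/2})$ contains no pole, its $\bS_n$-mass is zero. By Theorem \ref{large}(i), this has probability at most $C/T$ for large $n$. This proves the claim on $\hat\xi_j$.

Finally, fix a small $\varepsilon>0$. By Theorem \ref{large}(iii), $\hat c_j=\bS_n(N_j(\varepsilon/n))$ outside an event of probability $C\varepsilon+o(1)$. Part (i) then gives
$$\limsup_{n\to\infty}\operatorname{Prob}\big(\sqrt n\,|\hat c_j-c_j|>T\big)\le C\varepsilon+\frac C{\varepsilon T}.$$
Take $\varepsilon=T^{-1/2}$ and let $T\to\infty$.
\end{proof}

Both rates are optimal, by the usual two point argument (compare \cite{delz}). Rotating $\xi_j$ by an angle $\theta$ moves $s$ by at most $|c_j\theta|n^{3/2}$, and adding $\eta$ to $c_j$ moves it by $|\eta|n^{1/2}$. The laws of the data for signals $s$ and $s'$ are within $\|s-s'\|/\sigma$ in total variation.

\section{Two explicit examples}

Let $S=c\delta_0$. If $n=2$, then $\zeta_1=a_1/a_0$ and $w_1=a_0$. Conditioning on $a_0$ gives
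$$S_2(N_1(r))=c-E\big[a_0e^{-r^2|a_0|^2/\sigma^2}\big]=c-\frac{c}{(1+r^2)^2}\exp\Big(-\frac{|c|^2r^2}{\sigma^2(1+r^2)}\Big).$$
So the form of the error in Theorem \ref{main}(i) cannot be improved in general.

If $n=4$, then $Y^0_z$ is the hyperplane $g_3=zg_2$, which has Gaussian mass $1/\pi$. Under the normalized measure on it, $g_1$ and $g_2$ are independent and $g_2$ has variance $(1+|z|^2)^{-1}$. The numerator in $\psi_1$ is $g_2^2\,\overline{(zg_1-g_2)}^{\,2}$, with mean $2(1+|z|^2)^{-2}$. Hence $\psi_1(z)=2(1+|z|^2)^{-3}$, and for every $r>0$
$$S_4(N_1(r))=c-\frac{2\sigma^2}{\bar c\,r^2(1+r^2)^3}+O(\sigma^4).$$
A single superfluous pole thus turns an exponentially small bias into one of order $\sigma^2$.

\end{document}
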